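# Critical Time and Least Stored Energy of a Multidimensional Elastic Structure with Randomly Placed Control Elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wave equation in a smooth bounded domain $\Omega\subset\mathbb R^d$, $d\ge2$, with fixed boundary is driven by $N$ scalar inputs. Vibrations with frequencies up to $\Lambda$ are to be stopped in a time $T$, up to a residual smaller than any prescribed power of $1/\Lambda$, with bounded effort and the least time integral of the energy. We study the limit $\Lambda\to\infty$ with $N$ of order $\Lambda^{d-1}$. Below the time $T_*\sim|S^{d-1}|\,|\Omega|(\Lambda/2\pi)^{d-1}/N$, some states require exponentially large inputs, whatever the shapes of the actuators. For $T>T_*$, assume that periodic billiard trajectories have measure zero. Then small, randomly placed elements stop all these vibrations with high probability. For such layouts and typical initial states, the optimal control problem reduces to a one-dimensional variational problem, which is solved explicitly as the bound on the effort is relaxed. On long horizons, the least energy integral of a typical mode of frequency $\nu$ tends to $\frac e4T_*(\nu/\Lambda)^{d-1}$ times its initial energy. On average, no actuators can bring the constant $e/4$ below $1/2$.

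## 1. Introduction

A force distributed over an elastic structure is always produced by finitely many actuators. Kostin and Gavrikov [1] built this restriction into the optimal control problem for a uniform rod with $N$ equal control elements of length $\lambda$ and two end forces. They found the critical time $2\lambda$ and reduced the minimization of the stored energy to a one-dimensional variational problem. They also asked how finite-dimensional inputs compare with continuum ones, and proposed to study finite-mode approximations and the limit of many actuators.

Their traveling wave method is not available for a membrane or a three-dimensional medium. The spectrum is then too dense for finitely many inputs to control all modes in a finite time [2], so the problem has to be posed for frequencies up to some $\Lambda$. Equal elements also become wasteful. If the unit cube is cut into $m^d$ equal cells, the mode $\sin(2\pi mx_1)\prod_{i\ge2}\sin\pi x_i$ has zero mean on each cell. Hence the number of cells must be of order $\Lambda^d$, like the number of modes.

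Earlier studies of multidimensional waves optimize observation regions [3], describe the states reached by a fixed set of point sources [4], or steer finitely many modes with at least as many sources as modes [5]. Actuators of prescribed rank are optimized in [6].

Here the number of elements is only of order $\Lambda^{d-1}$, and both questions of [1] are answered in the limit $\Lambda\to\infty$. The critical time is

$$T_*\sim\frac{\kappa_d|\Omega|\Lambda^{d-1}}{N},\qquad \kappa_d=\frac{|S^{d-1}|}{(2\pi)^{d-1}}.$$

For $d=1$ this expression equals $2\lambda$. No actuators beat this time with subexponential effort (Theorem 1). Under a standard condition on periodic rays, small random elements attain it (Theorem 2).

The main result, Theorem 5, concerns the same random layouts and typical initial states. As the bound on the effort is relaxed, a unit of initial energy at frequency $\nu$ contributes $\tau\Phi(T/\tau)$ to the least energy integral. Here $\tau=T_*(\nu/\Lambda)^{d-1}$, and $\Phi$ is defined by

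$$\sum_{n=0}^\infty\frac{n^n\,n!}{(2n+1)!}\,\Phi(q)^{-n}=q,\qquad q>1. \tag{1}$$

The function $\Phi$ depends neither on the domain nor on the dimension. It decreases from $+\infty$ to $e/4$.

Several known ideas enter the proofs. The lower bound is a density argument of Landau's type [7], and the choice of the sampling density follows the idea of [8]. Matrix Chernoff bounds [9] would lose a logarithm in $N$, and Gaussian comparison [10] loses a constant factor already for Wishart matrices. To reach the Bai–Yin edge [11], we modify the barrier method developed for rank-one summands in [12–14]. The reduction of the optimal control problem uses the resolvent method of [15, 16], which was applied to Riccati recursions with independent random coefficients in [17]. In our problem the same random positions act at all times. Marchenko–Pastur spectra for waves at random points were discussed in the physics literature [18].

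Sect. 2 states the problem, Sect. 3 determines the critical time, and Sect. 4 finds the least energy. Open questions are collected in Sect. 5.

## 2. Statement of the Control Problem

### 2.1. Equations of Motion

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain with smooth boundary. The displacement $v$ satisfies

$$v_{tt}-\Delta v=f,\qquad v|_{\partial\Omega}=0,\qquad f(t,x)=\frac{|\Omega|}{N}\sum_{k=1}^Nf_k(t)b_k(x),$$

where the real profiles $b_k\in L^2(\Omega)$ describe the actuators. The energy and the control effort are

$$E(t)=\frac12\int_\Omega\big(|v_t|^2+|\nabla v|^2\big)dx,\qquad J=\frac{|\Omega|}{4N}\sum_k\int_0^T|f_k|^2dt .$$

Thus $J$ is the discrete counterpart of the effort $\frac14\iint|f|^2$ of a continuum input.

Let $e_j$, $j\ge1$, be real orthonormal Dirichlet eigenfunctions with frequencies $\nu_j>0$. Put $e_{-j}=e_j$ and $\nu_{-j}=-\nu_j$. The state is the sequence $z_j=\frac12\int_\Omega(v_t+i\nu_jv)e_j\,dx$, so that

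$$E=\|z\|^2,\qquad \dot z_j=i\nu_jz_j+\tfrac12(f,e_j).$$

Real states satisfy $z_{-j}=\bar z_j$. We allow complex states and inputs, since for a real state one can always pass to the real part of an input.

Let $\mathcal H_W$ be the space of states with frequencies in $W\subset\mathbb R$, and let $\mathcal H_\Lambda=\mathcal H_{[-\Lambda,\Lambda]}$. With $y_j=e^{-i\nu_jt}z_j$ and $w_a(t,x)=\sum_ja_je^{i\nu_jt}e_j(x)$, the equations of motion become

$$\frac{d}{dt}\langle y,a\rangle=\frac{|\Omega|}{2N}\sum_kf_k(t)\,\overline{(w_a(t),b_k)} . \tag{2}$$

For a time interval $I$ we introduce the Gramians

$$G^I(a)=\frac{|\Omega|}{N}\sum_k\int_I|(w_a(t),b_k)|^2dt,\qquad G^I_\infty(a)=\int_I\|w_a(t)\|_{L^2}^2dt .$$

Quadratic forms are identified with operators. By (2), the inputs $f_k=-2(w_a,b_k)$ applied on $I$ change $y$ by $-G^Ia$ with effort $G^I(a)$.

The operator $G^I_\infty$ consists of $2\times2$ blocks with eigenvalues $|I|\pm\sin(\nu_j|I|)/\nu_j$, so it lies between two positive constants. The least effort of a continuum input that stops $z$ is $J_\infty(z)=\langle(G_\infty^{[0,T]})^{-1}z,z\rangle$.

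Throughout, $T$ is fixed and

$$\Lambda\to\infty,\qquad \frac{\kappa_d|\Omega|\Lambda^{d-1}}{N}\to T_*\in(0,\infty),\qquad \tau_j:=T_*\Big(\frac{|\nu_j|}{\Lambda}\Big)^{d-1}.$$

We set $\Lambda'=\Lambda+\Lambda^{3/4}$ and $L=\Lambda^{1/15}$. Positive constants $c,C$ do not depend on $\Lambda$. The trace norm and the Hilbert–Schmidt norm are denoted by $\|\cdot\|_1$ and $\|\cdot\|_2$, and $\hat\rho(t)=\int e^{-it\omega}\rho(\omega)d\omega$.

### 2.2. Control Elements

Let $\varrho=1/(\Lambda\log\Lambda)$ and $\Omega_\varrho=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>\varrho\}$. In a *random layout*, $b_k$ is the indicator of the ball $B(x_k,\varrho)$ divided by its volume. The centers $x_k$ are independent and have a common density $p_\Lambda$. We require that the $p_\Lambda$ vanish outside $\Omega_\varrho$, are uniformly bounded, and tend to $1/|\Omega|$ in $L^1(\Omega)$.

The force is then piecewise constant in space. The mean value formula for the Helmholtz equation gives

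$$(e_j,b_k)=m_je_j(x_k),\qquad m_j=m_{-j}=1+o(1)\quad\text{uniformly for }|\nu_j|\le\Lambda'. \tag{3}$$

The probability that some $d+1$ balls have a common point is at most $N^{d+1}(C\varrho^d)^d=o(1)$.

All results on random layouts use the following condition.

**(P)** *For some $T'>T$, the periodic billiard trajectories in $\Omega$ of length at most $T'$ have zero Liouville measure.*

This is a finite-time form of the nonperiodicity condition of spectral asymptotics. It holds for all $T$ in convex analytic domains [19]. It also holds in every smooth domain if $T$ is small. Indeed, along a short trajectory all inward normals are close to one vector, and each reflection increases the component of the velocity along that vector.

### 2.3. Optimal Control Problem

**Problem 1.** *Given $z\in\mathcal H_\Lambda$ with $\|z\|=1$ and a number $M>0$, find*

$$F_M(z)=\inf\Big\{\int_0^TE(t)\,dt:\ z(0)=z,\ \ E(T)\le\Lambda^{-M},\ \ J\le M\Big\}.$$

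The energy includes all modes, also those above $\Lambda$. We let $\Lambda\to\infty$ first and $M\to\infty$ afterwards.

A random unit state $z\in\mathcal H_\Lambda$ is called *spread* if it is independent of the layout and

$$\mathbb E|\langle z,a\rangle|^2\le C\Lambda^{-d}\|a\|^2\quad\text{for all }a. \tag{4}$$

One example is the *uniform state*, which is uniformly distributed over the real unit sphere of $\mathcal H_\Lambda$. Another is a single eigenmode chosen uniformly among those with $\nu_j\le\Lambda$.

## 3. Critical Time of the Structure

### 3.1. Lower Bounds for Arbitrary Actuators

**Theorem 1.** *Let the profiles be arbitrary, with $\|b_k\|_{L^2}\le\Lambda^C$.*

*(i) If $T<T_*$ and $\Lambda$ is large, there is a real unit state in $\mathcal H_\Lambda$ for which $E(T)\le1/2$ implies $J\ge e^{c\Lambda}$.*

*(ii) If $T\ge T_*$ and $z$ is the uniform state, then for every $M$*

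$$\liminf_{\Lambda\to\infty}\mathbb EF_M(z)\ge\frac12\cdot\frac{d\,T_*}{2d-1}.$$

*Proof.* Fix $t\in(0,T_*)$ with $t\le T$, and a small $\delta>0$. Put $W=[\Lambda(t/T_*)^{1/(d-1)},\Lambda]$ and $h=2\pi/(|W|+\delta\Lambda)$. Let $\mathcal D_+\subset\mathcal H_W$ be defined by the conditions

$$(w_a(s),b_k)=0,\qquad s\in h\mathbb Z\cap[-\delta,t+\delta],\quad k=1,\dots,N.$$

There are $Nt|W|/2\pi+O(\delta\Lambda^d)$ conditions. By Weyl's law, $Nt|W|/2\pi=\sum_{\nu_j\in W}t/\tau_j+o(\Lambda^d)$. Let $\mathcal D$ be the sum of $\mathcal D_+$ and its image under $a_j\mapsto\bar a_{-j}$. Then $\mathcal D$ is spanned by real states, and

$$\dim\mathcal D\ge\sum_{|\nu_j|\le\Lambda}(1-t/\tau_j)_+-C\delta\Lambda^d. \tag{5}$$

Enlarge $W$ by $\delta\Lambda/4$ at each end. Convolve the indicator of the enlarged interval $m=\lfloor\delta^2\Lambda/4e\rfloor$ times with the uniform probability density on $[-e/\delta,e/\delta]$. The result $\hat\chi$ equals $1$ on $W$ and is supported in an interval of length $2\pi/h$. Moreover, $|\chi(s)|\le|s|^{-1}(\delta/e|s|)^m$.

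By Poisson summation, each signal $Y(s)=(w_a(s),b_k)$ with $a\in\mathcal H_W$ satisfies

$$Y(s)=h\sum_lY(lh)\chi(s-lh).$$

If $a\in\mathcal D_+$ and $s\in[0,t]$, only terms with $|s-lh|>\delta$ remain. Hence $|Y(s)|\le\Lambda^Ce^{-m}\|a\|$. It follows from (2) that

$$E(s)^{1/2}\ge\|\Pi_{\mathcal D}z\|-e^{-c\Lambda}J^{1/2},\qquad 0\le s\le t,$$

where $\Pi_{\mathcal D}$ is the orthogonal projection. Taking $t=T$ and $z\in\mathcal D$ proves (i).

For the uniform state, $\mathbb E\|\Pi_{\mathcal D}z\|^2=\dim\mathcal D/\dim\mathcal H_\Lambda$. Apply (5) on a fine finite grid of times $t$, and use $\int_0^\infty(1-t/\tau)_+dt=\tau/2$. This bounds $\liminf\mathbb EF_M$ from below by half the limiting average of the $\tau_j$. By Weyl's law that average is $dT_*/(2d-1)$. ∎

### 3.2. Response of a Single Element

Smith and Sogge [20] proved that, for $8\le q\le\infty$ and $d\ge2$, the projection onto the Dirichlet frequencies in $[\omega,\omega+1]$ has norm $O(\omega^{d(1/2-1/q)-1/2})$ from $L^2(\Omega)$ to $L^q(\Omega)$. The case $q=\infty$ gives

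$$\sum_{|\nu_j-\omega|\le1}e_j(x)^2\le C(1+|\omega|)^{d-1},\qquad x\in\Omega. \tag{6}$$

Interpolation between $q=2$ and $q=8$ gives the exponent $d/4-1/3$ for $q=4$. Summing over unit intervals, we obtain for any interval $W\subset[-\Lambda',\Lambda']$ of length at most $3L$

$$\|w_a(t)\|_{L^4}^4\le CL^2\Lambda^{d-4/3}\|a\|^4,\qquad a\in\mathcal H_W. \tag{7}$$

The next lemma is a form of the classical local Weyl law, cf. [19].

**Lemma 1.** *Assume (P). For almost every $x$ and every Schwartz function $\rho$ with $\operatorname{supp}\hat\rho\subset(-T',T')$,*

$$\sum_j\rho(\omega-\nu_j)e_j(x)^2=\frac{\kappa_d}{2\pi}|\omega|^{d-1}\int\rho+o(|\omega|^{d-1}),\qquad|\omega|\to\infty .$$

*Proof.* Almost every billiard trajectory has finitely many reflections in bounded time, all of them transversal [19]. Suppose that such a trajectory returns to its starting point within time $T'$. Then it is periodic, or it retraces itself after a normal reflection, or it starts at a crossing of two of its nonparallel segments. The first two cases have measure zero, by (P) and because $d\ge2$. The third occurs at countably many points of each trajectory, so it also has measure zero.

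Thus, for almost every $x$, almost all directions are *good*: their trajectories are transversal and avoid $x$ for $0<|t|\le T'$. Fix such an $x$. Its good directions form an open set.

Let $\alpha$ be a distribution supported near $x$, with coefficients $\alpha_j=(\alpha,e_j)$. The Fourier transform of $\sum_j|\alpha_j|^2\delta_{\nu_j}$ is $2(\cos(t\sqrt{-\Delta})\alpha,\alpha)$. By finite propagation speed, it coincides for small $|t|$ with its counterpart in $\mathbb R^d$. Taking $\alpha=\delta_x$ proves the lemma when $\hat\rho$ is supported near zero.

It remains to treat $\hat\rho$ vanishing near zero. Choose a smooth symbol $0\le\beta\le1$, homogeneous of degree zero at infinity, which equals $1$ near all directions that are not good and has mean square at most $\eta$ over directions. Put $\alpha=\zeta\,\beta(D)\delta_x$, where $\zeta$ is a fixed cutoff equal to $1$ near $x$. The comparison with $\mathbb R^d$, applied to a nonnegative test function, gives

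$$\sum_{|\nu_j-\omega|\le1}|\alpha_j|^2\le C\eta|\omega|^{d-1}$$

for large $|\omega|$. By (6) and the Cauchy–Schwarz inequality, $|\sum_j\rho(\omega-\nu_j)\alpha_je_j(x)|\le C\sqrt\eta\,|\omega|^{d-1}$ for large $|\omega|$.

The distribution $\delta_x-\alpha$ is singular only in good directions. Singularities of Dirichlet waves follow reflected rays [21, Ch. 24], so $\cos(t\sqrt{-\Delta})(\delta_x-\alpha)$ is smooth near $(t,x)$ for $0<|t|<T'$. Its contribution decreases rapidly in $\omega$. Now let $\eta\to0$. ∎

Define

$$\sigma_\Lambda(x)=\Lambda^{1-d}\max\Big\{\int_0^T|w_a(t,x)|^2dt:\ a\in\mathcal H_{\Lambda'},\ \|a\|=1\Big\}.$$

**Lemma 2.** *Under (P), $\sigma_\Lambda\le C$ everywhere and $\limsup\sigma_\Lambda\le\kappa_d$ almost everywhere.*

*Proof.* By duality, $\Lambda^{d-1}\sigma_\Lambda(x)$ is the maximum of $\sum_{|\nu_j|\le\Lambda'}|\hat\psi(\nu_j)|^2e_j(x)^2$ over unit $\psi\in L^2(0,T)$.

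Take a real even $\rho$ as in Lemma 1 with $\hat\rho=1$ on $[-T,T]$, so that $|\hat\psi|^2=|\hat\psi|^2*\rho$. Let $0\le\vartheta\le1$ be smooth, equal to $1$ near $[-1,1]$, and supported in $[-1-\delta,1+\delta]$, where $\delta<1$. Then

$$\sigma_\Lambda(x)\le2\pi\Lambda^{1-d}\sup_\omega\sum_j\vartheta(\nu_j/\Lambda)\rho(\omega-\nu_j)e_j(x)^2 .$$

By (6), the right side is bounded. Replacing $\vartheta(\nu_j/\Lambda)$ with $\vartheta(\omega/\Lambda)$ changes it by $O(1/\Lambda)$. Lemma 1 therefore gives $\limsup\sigma_\Lambda\le\kappa_d(1+\delta)^{d-1}$. ∎

### 3.3. Sums of Random Gramians

**Lemma 3.** *Fix $c_0>0$ and $q>1$. Let $X=X_x$ be a positive semidefinite matrix depending on a random parameter $x$, such that*

$$\mathbb EX=1,\quad\|X\|\le K,\quad\operatorname{tr}X\le rK,\quad\mathbb E\langle Xa,a\rangle^2\le\mu\|a\|^4,$$

*where $r,\mu\ge1$ and $r\mu\le K^{1-c_0}$. Let $K\to\infty$ and $N/K\to q$. For each $\delta>0$, independent copies of $X$ satisfy*

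$$\frac1N\sum_{k=1}^NX_{x_k}\ge(1-q^{-1/2})^2-\delta$$

*with probability $1-O(K^{-\infty})$, uniformly in the law of $X$.*

*Proof.* The size of the matrices is $n=\mathbb E\operatorname{tr}X\le K^2$. For small $\delta$ put

$$s=K^{-c_0/8},\qquad\eta=sK,\qquad\gamma=\frac1{\sqrt q-1},\qquad\beta=\frac{1-\delta}{1+\gamma+2\delta}.$$

Starting from $B_0=K/\gamma$, define by the functional calculus

$$C_k=\max(B_k-\beta,\eta),\qquad D_k=C_k-B_k+\beta\ge0,\qquad B_{k+1}=C_k+X_{x_{k+1}}.$$

Let $S_k=C_k^{-1}$. Since $B_k\ge\eta$, a check on each eigenvalue gives

$$S_k\le B_k^{-1}+\beta S_k^2-\eta^{-2}D_k,\qquad S_k\le(1+\eta^{-1})B_k^{-1}. \tag{8}$$

With $V=X_x^{1/2}$, set

$$Y_k(x)=S_k-(C_k+X_x)^{-1}=S_kV(1+VS_kV)^{-1}VS_k .$$

Let $\bar Y_k$ be its mean over $x$, and introduce the martingale $M_k=\sum_{i<k}(\bar Y_i-Y_i(x_{i+1}))$.

*Step I: fluctuations.* We have $0\le Y_k\le\eta^{-1}$ and $Y_k\le S_kX_xS_k$. Hence $\mathbb E_xY_k^2\le\eta^{-3}$, and $\mathbb E_x\langle Y_ka,a\rangle^2\le\mu\eta^{-4}$ for unit $a$.

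For $Y\ge0$ and $\theta>0$, one has $\log\mathbb Ee^{-\theta Y}\le-\theta\mathbb EY+\frac12\theta^2\mathbb EY^2$. We use this for scalars and for matrices. In the matrix case we also use the inequality $\mathbb E\operatorname{tr}e^{H+Z}\le\operatorname{tr}\exp(H+\log\mathbb Ee^Z)$, valid for fixed Hermitian $H$ and random Hermitian $Z$ [9]. Iteration and Markov's inequality give

$$\mathbb P\{\lambda_{\max}(M_N)>\delta K\eta^{-2}\}\le ne^{-c/s},\qquad\mathbb P\{\langle M_ka,a\rangle>\delta/2K\}\le e^{-crs^{-4}}. \tag{9}$$

Let $\mathcal E_x$ be the spectral subspace of $X_x$ for eigenvalues above $s^2K$. Its dimension is at most $rs^{-2}$. Call $x$ *bad* if $\langle M_ka,a\rangle>\delta/K$ for some $k\le N$ and some unit $a\in\mathcal E_x$.

A $K^{-3}$-net of the unit sphere of $\mathcal E_x$ has at most $\exp(Crs^{-2}\log K)$ points, and $\|M_k\|\le N/\eta\le K$. By (9), each fixed $x$ is bad with probability $O(K^{-\infty})$. By Fubini's theorem and Markov's inequality, the bad set has measure at most $\delta/K$ with probability $1-O(K^{-\infty})$. We work on this event.

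*Step II: induction.* We claim that

$$B_k^{-1}+\eta^{-2}\sum_{i<k}D_i\le\gamma/K+M_k. \tag{10}$$

This holds for $k=0$. Assume it for $k$, and let $x$ not be bad. Splitting $V$ along $\mathcal E_x$ and its complement and using (8), we find

$$\|S_k^{1/2}V\|\le\sqrt{(1+\eta^{-1})(\gamma+\delta)}+\sqrt s\le\sqrt{\gamma+2\delta}.$$

The bad points contribute at most $\delta$ to $\mathbb EX$. Therefore $\bar Y_k\ge\beta S_k^2$. Since $B_{k+1}^{-1}=S_k-Y_k(x_{k+1})$, inequality (8) gives (10) for $k+1$.

By (9) and (10), $\sum_iD_i\le2\delta K$ outside an event of probability $O(K^{-\infty})$. Since $B_N\ge0$,

$$\sum_kX_{x_k}\ge N\beta-K/\gamma-2\delta K=N\big((1-q^{-1/2})^2-O(\delta)\big).$$

As $\delta$ is arbitrary, the lemma follows. ∎

### 3.4. Suppression of Spillover

**Lemma 4.** *Suppose that no $d+1$ elements of a layout have a common point. Let $z\in\mathcal H_\Lambda$ be a unit state, and let inputs with $J\le C$ be supported in $[\delta,T-\delta]$. Denote by $z^\flat(t)$, $t\in\mathbb R$, the projection of their motion onto $\mathcal H_{\Lambda'}$. Then there are inputs on $[0,T]$, with no larger effort, whose motion from $z$ satisfies*

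$$E(T)^{1/2}\le\|z^\flat(T)\|+O(\Lambda^{-\infty}),\qquad\Big(\int_0^TE\,dt\Big)^{1/2}\le\|z^\flat\|_{L^2(-\delta,T+\delta)}+o(1).$$

*Proof.* Take a real even $\zeta\in C_c^\infty(-\delta,\delta)$ with $\zeta(0)=1$ and $\hat\zeta\ge0$. Put

$$\chi(t)=\zeta(t)\,\frac{\sin\big((\Lambda+\frac12\Lambda^{3/4})t\big)}{\pi t}.$$

Then $0\le\hat\chi\le1$. Up to $O(\Lambda^{-\infty})$, the function $\hat\chi$ equals $1$ on $[-\Lambda,\Lambda]$ and vanishes for $|\omega|\ge\Lambda_1:=\Lambda+\frac34\Lambda^{3/4}$.

Use the inputs $\chi*f_k$, whose effort is at most $J$. They drive the motion $\chi*z$, which takes the values $\hat\chi(\nu_j)z_j(t)$ at $t=0$ and $t=T$. The motion that starts exactly from $z$ differs from it by $O(\Lambda^{-\infty})$. The bound on overlaps gives

$$\|f\|^2_{L^2(\mathbb R\times\Omega)}\le\frac{CJ}{N\varrho^d}\le C\Lambda\log^d\Lambda .$$

These facts prove the first estimate. Since $|\hat\chi|\le1$, the second holds for the modes in $\mathcal H_{\Lambda'}$.

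For the other modes, discard the part of $\chi*f$ with time frequencies above $\Lambda_1$, which has norm $O(\Lambda^{-\infty})$. Their equations then have a solution in $L^2(\mathbb R;\ell^2)$ of norm at most $C\Lambda^{-3/4}\|f\|=o(1)$. This solution is $o(1)$ at some instant of $(-1,0)$, where the true high modes vanish. By the energy estimate, the two differ by $o(1)$ on $[0,T]$. ∎

### 3.5. Solvability above the Critical Time

Consider the density

$$p_\Lambda=Z_\Lambda^{-1}\,\mathbf 1_{\Omega_\varrho}\max(\sigma_\Lambda,\kappa_d), \tag{11}$$

where $Z_\Lambda$ is the normalizing constant. By Lemma 2, $Z_\Lambda\to\kappa_d|\Omega|$, and $p_\Lambda$ meets the requirements of Subsect. 2.2.

**Theorem 2.** *Assume (P) and $T>T_*$, and use the density (11). For each $\alpha>0$, with probability tending to one, every $z\in\mathcal H_\Lambda$ admits inputs such that*

$$E(T)\le O(\Lambda^{-\infty})E(0),\qquad J\le\Big[\big(1-\sqrt{T_*/T}\big)^{-2}+\alpha\Big]J_\infty(z).$$

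*Proof.* Fix a small $\delta$. Let $I=[2\delta,T-2\delta]$ and $W=[mL,(m+3)L]\cap[-\Lambda',\Lambda']$, where $m\in\mathbb Z$. Equip $\mathcal H_W$ with the squared norm $Q(a)=\int_I\int_{\Omega_\varrho}|w_a|^2$. By Hardy's inequality, $Q=(1+O(\varrho^2\Lambda^2))G^I_\infty$.

With respect to $Q$, let $X_x$ be the operator of the form $p_\Lambda(x)^{-1}\int_I|w_a(t,x)|^2dt$. Then $\mathbb EX=1$. If the frequencies in $W$ have one sign, then $G_\infty^I=|I|$, and (11) gives

$$\|X\|\le K:=(1+o(1))Z_\Lambda\Lambda^{d-1}/|I|,\qquad N/K\to|I|/T_*>1 .$$

For the other windows, (6) gives $\|X\|\le CL^d\le K$. By (6) and (7), Lemma 3 applies with $r=CL$ and $\mu=CL^2\Lambda^{d-4/3}$.

On $\Omega_\varrho$ we have $p_\Lambda^{-1}\le|\Omega|+o(1)$. Using also (3), we conclude that, with probability tending to one, on all the spaces $\mathcal H_W$ at once

$$G^I\ge\Big[\big(1-\sqrt{T_*/T}\big)^2-C\delta\Big]G^I_\infty. \tag{12}$$

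To join the windows, take a real $\theta\in C_c^\infty(-1,1)$ with $\int\theta^2=1$. For $a\in\mathcal H_{\Lambda'}$ put $a^\omega_j=L^{-1/2}\theta((\nu_j-\omega)/L)a_j$. Each $a^\omega$ lies in one of the spaces $\mathcal H_W$. Expanding the squares gives

$$\int G^I(a^\omega)\,d\omega=\int\frac{|\hat\theta(s)|^2}{2\pi}\,G^{I+s/L}(a)\,ds,$$

and the same identity holds for $G_\infty$.

The range $|s|>\delta L$ contributes $O(\Lambda^{-\infty})\|a\|^2$. For the other $s$, we have $[3\delta,T-3\delta]\subset I+s/L\subset[\delta,T-\delta]$. Since $\|w_a(t)\|^2\le2\|a\|^2$, inequality (12) yields, with a new $C$,

$$G^{[\delta,T-\delta]}\ge\Big[\big(1-\sqrt{T_*/T}\big)^2-C\delta\Big]G_\infty^{[0,T]}\quad\text{on }\mathcal H_{\Lambda'}. \tag{13}$$

Take the inputs of least effort on $[\delta,T-\delta]$ that stop the modes in $\mathcal H_{\Lambda'}$, and apply Lemma 4. ∎

## 4. Optimal Control Design

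### 4.1. Reduction to a One-Dimensional Variational Problem

We first replace the constraints of Problem 1 by penalties.

**Problem 2.** *For $\varepsilon>0$ and the equations (2) restricted to $\mathcal H_{\Lambda'}$, find*

$$\langle P_\varepsilon z,z\rangle=\min\Big\{\int_0^T\|y\|^2dt+\varepsilon J+\varepsilon^{-1}\|y(T)\|^2:\ y(0)=z\Big\}.$$

Its limit is described by the following problem on the time interval.

**Problem 3.** *For $\tau\ge0$, find a positive function $g\in C[0,T]$ such that, for every $t\in[0,T]$,*

$$\frac1{g(t)}=\min_{\varphi(t)=1}\Big\{\int_0^T\big(\dot\varphi^2+u\varphi^2\big)ds+\varepsilon\varphi(T)^2\Big\},\qquad u=\frac1{\varepsilon+\tau g}. \tag{14}$$

Problem 3 has exactly one solution. Indeed, (14) is a fixed point equation for an order-preserving map with values between $(\varepsilon+T/\varepsilon)^{-1}$ and $g_+=T+1/\varepsilon$. In the metric $\sup|\log(g_1/g_2)|$, this map contracts by the factor $\tau g_+/(\varepsilon+\tau g_+)$. It also follows that

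$$\phi_\varepsilon(\tau):=g(0)$$

is continuous and nondecreasing in $\tau$.

**Theorem 3.** *Assume (P) and fix $\varepsilon>0$. For any random layout and any spread state,*

$$\mathbb E\Big|\langle P_\varepsilon z,z\rangle-\sum_j\phi_\varepsilon(\tau_j)|z_j|^2\Big|\to0 .$$

*Proof.* Constants in this proof may depend on $\varepsilon$.

*Step I: the dual problem.* Let $\mathcal V$ be $H^1(0,T)$ with the squared norm $\int|\dot\varphi|^2+\varepsilon|\varphi(T)|^2$. Let $(\varphi_l)$ be a real orthonormal basis of $\mathcal V$. The reproducing kernel is

$$\Gamma(t,s)=\sum_l\varphi_l(t)\varphi_l(s)=\varepsilon^{-1}+T-\max(t,s).$$

Define $U_x:L^2(0,T)\to\mathcal V\otimes\mathcal H_{\Lambda'}$ through its adjoint,

$$(U_x^*\xi)(t)=\Big(\frac{|\Omega|}{\varepsilon N}\Big)^{1/2}\sum_j\xi_j(t)e^{i\nu_jt}m_je_j(x).$$

Equations (2) with $y(0)=z$ are equivalent to the identities

$$\langle z,\xi(0)\rangle=\langle y(T),\xi(T)\rangle-\int_0^T\langle y,\dot\xi\rangle dt-\frac{|\Omega|}{2N}\sum_k\int_0^Tf_k\overline{(w_{\xi(t)}(t),b_k)}\,dt$$

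for all $\xi$. Problem 2 seeks the triple $(y,y(T),(f_k))$ of least weighted norm under these linear constraints. The normal equations give

$$P_\varepsilon=\iota^*(1+A)^{-1}\iota,\qquad A=\sum_kU_{x_k}U_{x_k}^*,\qquad\iota^*\xi=\xi(0).$$

*Step II: splitting into windows.* Cut $[-\Lambda',\Lambda']$ at the multiples of $L$. Let $A^\circ$ be the block-diagonal part of $A$ with respect to these windows.

The $(j,l)$ entry of $U_xU_x^*$ is an operator on $\mathcal V$. Its squared Hilbert–Schmidt norm is at most

$$\frac C{N^2}e_j(x)^2e_l(x)^2\iint\Gamma(t,s)^2e^{i(\nu_l-\nu_j)(t-s)}dt\,ds\le\frac{Ce_j(x)^2e_l(x)^2}{N^2(1+|\nu_j-\nu_l|)^2}.$$

Here we used that the integral is the Fourier transform of a continuous, compactly supported, piecewise polynomial function of $t-s$. By (6), the sum over $j,l$ in different windows is $O(\Lambda L^{-1}\log L)$. By independence, the Hilbert–Schmidt variance of $A-A^\circ$ is therefore $o(\Lambda^d)$.

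Replacing $p_\Lambda$ by $1/|\Omega|$ changes $\mathbb EA$ by $O(1)$ in operator norm and, by (6), by $o(\Lambda^d)$ in trace norm. For the uniform density, the only off-diagonal entries have $l=-j$, and they contribute $O(\sum\nu_j^{-2})=o(\Lambda^d)$. Thus

$$\mathbb E\|(1+A)^{-1}-(1+A^\circ)^{-1}\|_2^2\le\mathbb E\|A-A^\circ\|_2^2=o(\Lambda^d). \tag{15}$$

In Steps III–V all operators refer to one window $W$. To obtain estimates uniform in $W$, it suffices to treat sequences of windows on which $\tau_j$ tends to a number $\tau\in[0,T_*]$.

*Step III: an equation for the mean resolvent.* Let $S_x$ be the operator on $L^2(0,T)$ with kernel

$$\frac{|\Omega|}N\sum_{\nu_j\in W}m_j^2e_j(x)^2e^{i\nu_j(t-s)}.$$

By Lemma 2, $0\le S_x\le C$. Also $U_x^*U_x=\varepsilon^{-1}\sum_l\varphi_lS_x\varphi_l$, where functions act by multiplication. With (6), (7) and $\sup_t\|\xi(t)\|\le C\|\xi\|$, this gives

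$$\|U\|\le C,\quad\|U\|_2^2\le CL,\quad N\,\mathbb EUU^*\le C,\quad N\,\mathbb E\|U^*\xi\|^4\le CL^2\Lambda^{-1/3}\|\xi\|^4. \tag{16}$$

Let $R=(1+A)^{-1}$, and let $R'$ be the same resolvent with one summand $UU^*$ omitted. Then

$$R'-R=R'U(1+U^*R'U)^{-1}U^*R'.$$

In particular, $|\langle(R'-R)\xi,\xi'\rangle|\le\|U^*R'\xi\|\,\|U^*R'\xi'\|$. The Efron–Stein inequality and (16) give, for unit vectors,

$$\operatorname{Var}\langle R\xi,\xi'\rangle\le CL^2\Lambda^{-1/3}. \tag{17}$$

The same bound holds for $R'$. Put $\bar R=\mathbb ER'$, so that $\|\mathbb ER-\bar R\|\le C/N$. Expanding $U_x$ in singular vectors, we obtain for every fixed $x$

$$\mathbb E\|U_x^*(R'-\bar R)U_x\|_2^2\le CL^4\Lambda^{-1/3}=o(1). \tag{18}$$

Averaging the identity $1=R+AR$ gives

$$1=\mathbb ER+N\,\mathbb E\big[U(1+U^*R'U)^{-1}U^*R'\big].$$

Replace the inner $R'$ by $\bar R$. On unit vectors $\xi,\xi'$, the error is at most

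$$\Big(N\,\mathbb E\|U^*\xi'\|^2\|U^*(R'-\bar R)U\|^2\Big)^{1/2}\Big(N\,\mathbb E\|U^*R'\xi\|^2\Big)^{1/2}=o(1),$$

by (16), (18) and the independence of $U$ and $R'$. Define

$$\Sigma(H)=N\,\mathbb E\,U(1+U^*HU)^{-1}U^* .$$

We have shown that $(1+\Sigma(\bar R))\bar R=1+o(1)$ in operator norm.

Convexity of the inverse gives $0\le\bar R^{-1}-1\le\mathbb EA$. Also $0\le\Sigma(\bar R)\le\mathbb EA$ and $\operatorname{tr}\mathbb EA\le CLN$. Since $\|\cdot\|_2^2\le\|\cdot\|\,\|\cdot\|_1$, we obtain

$$\bar R^{-1}=1+\Sigma(\bar R)+\mathcal E_1,\qquad\|\mathcal E_1\|=o(1),\qquad\|\mathcal E_1\|_2^2=o(LN). \tag{19}$$

*Step IV: an approximate solution.* Let $g,u$ solve Problem 3, and let $\mathsf u$ be the operator of the form $\int u|\varphi|^2$ on $\mathcal V$. Put $R_0=(1+\mathsf u)^{-1}\otimes1$ and $\chi_l=(1+\mathsf u)^{-1/2}\varphi_l$.

By (14), $\sum_l\chi_l^2=g$, and the convergence is uniform by Dini's theorem. Moreover,

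$$\iota^*R_0\iota=g(0),\qquad B_x:=U_x^*R_0U_x=\varepsilon^{-1}\sum_l\chi_lS_x\chi_l .$$

Fix $x$ as in Lemma 1, and let $\nu\in W$ stay at distance at least $\sqrt L$ from the ends of $W$. For $\psi\in C_c^\infty(0,T)$ and $t\in[0,T]$, Lemma 1 and (6) give the bounded convergence

$$e^{-i\nu t}S_x(e^{i\nu\cdot}\psi)(t)=\frac{|\Omega|}N\sum_{\nu_j\in W}m_j^2e_j(x)^2e^{i(\nu_j-\nu)t}\hat\psi(\nu_j-\nu)\to\tau\psi(t).$$

Hence $e^{-i\nu t}S_xe^{i\nu t}\to\tau$ strongly. It follows that $e^{-i\nu t}B_xe^{i\nu t}\to\tau g/\varepsilon$ strongly, uniformly in such $\nu$.

Set $h=(1+\tau g/\varepsilon)^{-1}=\varepsilon u$. Then

$$\|(B_x-\tau g/\varepsilon)hU_x^*\|_2^2=\frac{|\Omega|}{\varepsilon N}\sum_{\nu_j\in W}m_j^2e_j(x)^2\sum_l\|(B_x-\tau g/\varepsilon)(h\varphi_le^{i\nu_jt})\|^2=o(L).$$

Indeed, $\sum_l\|\varphi_l\|_{L^2}^2<\infty$, and the frequencies near the ends of $W$ contribute $O(\sqrt L)$.

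Now use $(1+B_x)^{-1}-h=(1+B_x)^{-1}(\tau g/\varepsilon-B_x)h$ and $\|U_x\|_2^2\le CL$. Dominated convergence in $x$ gives

$$\|\Sigma(R_0)-N\,\mathbb EUhU^*\|_1=o(LN).$$

If $p_\Lambda$ is replaced by $1/|\Omega|$ and $m_j$ by $1$, the operator $N\,\mathbb EUhU^*$ becomes $\mathsf u\otimes1$. This replacement also costs $o(LN)$ in trace norm. All the operators involved are uniformly bounded, so

$$R_0^{-1}=1+\Sigma(R_0)+\mathcal E_0,\qquad\|\mathcal E_0\|_2^2=o(LN). \tag{20}$$

*Step V: stability.* Put

$$D=R_0-\bar R,\qquad Z=R_0^{-1/2}D\bar R^{-1/2},\qquad V(H)=H^{1/2}U(1+U^*HU)^{-1/2}.$$

The operator $D$ is of trace class. Subtract (20) from (19), multiply by $D$, and take the trace:

$$\|Z\|_2^2=N\,\mathbb E\|V(R_0)^*Z\,V(\bar R)\|_2^2+\operatorname{tr}D(\mathcal E_1-\mathcal E_0).$$

Since $\|U\|\le C$, we have $\|V(R_0)\|^2\le1-c$. By (19),

$$N\,\mathbb EV(\bar R)V(\bar R)^*=\bar R^{1/2}\Sigma(\bar R)\bar R^{1/2}\le1+o(1).$$

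The first term in the trace identity is therefore at most $(1-c+o(1))\|Z\|_2^2$. As $\|D\|_2\le\|Z\|_2$, it follows that $\|D\|_2^2=o(LN)$.

*Step VI: summation.* Let $P^\circ=\iota^*(1+A^\circ)^{-1}\iota$. Adding the $O(\Lambda/L)$ windows and using the continuity of $\phi_\varepsilon$, we find

$$\|\mathbb EP^\circ-\operatorname{diag}\phi_\varepsilon(\tau_j)\|_2^2=o(\Lambda^d).$$

By (17), $\langle P^\circ z,z\rangle$ has standard deviation $o(1)$, uniformly over fixed unit $z$. By (4), $\mathbb E_z|\langle Hz,z\rangle|\le C\Lambda^{-d/2}\|H\|_2$ for any $H$. These three estimates and (15) prove the theorem. ∎

For a continuum input, the dual problem has the coefficient $1/\varepsilon$ in place of $u$. Thus finitely many elements raise the weight of the effort from $\varepsilon$ to $\varepsilon+\tau g(t)$. The added term does not vanish as $\varepsilon\to0$.

### 4.2. Solution of the One-Dimensional Problem

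The series (1) begins with $1+\frac1{6\Phi}+\frac1{15\Phi^2}$. By Stirling's formula, its coefficients are asymptotic to $(e/4)^n/(2\sqrt2\,n)$. Hence (1) defines a decreasing bijection $\Phi:(1,\infty)\to(e/4,\infty)$.

**Theorem 4.** *Let $\varepsilon\to0$. If $0\le\tau<T$, then $\phi_\varepsilon(\tau)\to\tau\Phi(T/\tau)$, where the limit is zero for $\tau=0$. The convergence is uniform on compact subsets of $[0,T)$. If $\tau\ge T$, then $\phi_\varepsilon(\tau)\to\infty$ and $\varepsilon\phi_\varepsilon(\tau)\to1-T/\tau$.*

*Proof.* Let $\tau>0$ and write $g_0=g(0)$. By (14), $g$ is the diagonal of a Green function. Thus $g=\psi_-\psi_+$, where the positive functions $\psi_\pm$ satisfy

$$\ddot\psi_\pm=u\psi_\pm,\qquad\dot\psi_-(0)=0,\qquad\dot\psi_+(T)=-\varepsilon\psi_+(T),\qquad\dot\psi_-\psi_+-\psi_-\dot\psi_+=1.$$

The product $\ell=\dot\psi_-\dot\psi_+$ is nonpositive, vanishes at $t=0$, and has derivative $u\dot g$. Consequently,

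$$\ell=\frac1\tau\log\frac{\varepsilon+\tau g}{\varepsilon+\tau g_0},\qquad\dot g^2=1+4g\ell,\qquad\ddot g=\frac{2g}{\varepsilon+\tau g}+2\ell, \tag{21}$$

with $\dot g(0)=-1$ and $\dot g(T)=1-2\varepsilon g(T)$. In particular, $g\le g_0$ and $|\dot g|\le1$.

Let the minimum $g_{\min}$ be attained at $t$. The test function $\exp(-|s-t|/\sqrt{\tau g_{\min}})$ in (14) gives

$$1\le2\sqrt{g_{\min}/\tau}+\varepsilon g_{\min}.$$

So $g$ stays away from zero as $\varepsilon\to0$.

Suppose that $g_0\to\infty$ along a sequence. Then (21) gives $\ddot g\to2/\tau$ uniformly. The boundary conditions imply $\varepsilon g_0\to1-T/\tau$, and hence $T\le\tau$.

Suppose instead that $g_0$ is bounded along a sequence. A subsequence then converges in $C^1$ to a solution of

$$\ddot g=\frac2\tau\Big(1+\log\frac g{g_0}\Big),\qquad\dot g(0)=-1,\qquad\dot g(T)=1,\qquad g\le g_0=g(0).$$

Here $2=\int_0^T\ddot g\,dt<2T/\tau$, so $T>\tau$. Thus the first alternative holds exactly when $T\le\tau$, and the second exactly when $T>\tau$.

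In the second case put $\Phi=g_0/\tau$ and $s=g/g_0$. Then $\dot g^2=1+4\Phi s\log s$. Since $\dot g$ changes sign, $s$ decreases from $1$ to the largest root of the right side. This root is simple, because a double root is an equilibrium and cannot be reached in finite time. Hence $\Phi>e/4$ and the root exceeds $1/e$.

Afterwards $s$ returns symmetrically to $1$. It does so at time $T$, since $\dot g(T)=1$ and $s\le1$. Thus $\ddot g>0$ throughout, and $\eta=\dot g$ can serve as the variable:

$$\frac T\tau=\int_0^1\frac{d\eta}{1+\log s},\qquad-s\log s=\frac{1-\eta^2}{4\Phi}.$$

For $1/e<s\le1$, Lagrange inversion gives

$$\frac1{1+\log s}=\sum_{n\ge0}\frac{n^n}{n!}(-s\log s)^n.$$

Since $\int_0^1(1-\eta^2)^nd\eta=4^n(n!)^2/(2n+1)!$, we obtain (1) with $q=T/\tau$. This identifies the limit uniquely. The case $\tau=0$ and the uniformity follow from the monotonicity of $\phi_\varepsilon$ and the continuity of the limit. ∎

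### 4.3. The Least Stored Energy

**Theorem 5.** *Assume (P) and $T>T_*$. Let the layout have the density (11), and let $z$ be a spread state. Then, for every $\alpha>0$,*

$$\lim_{M\to\infty}\limsup_{\Lambda\to\infty}\ \mathbb P\Big\{\Big|F_M(z)-\sum_j|z_j|^2\,\tau_j\,\Phi(T/\tau_j)\Big|>\alpha\Big\}=0 .$$

*Proof.* Discarding the energy of the modes above $\Lambda'$ gives

$$F_M(z)\ge\langle P_\varepsilon z,z\rangle-\varepsilon M-\varepsilon^{-1}\Lambda^{-M}.$$

For fixed $M$, let $\Lambda\to\infty$ and then $\varepsilon\to0$. Theorems 3 and 4 give the required lower bound.

For the upper bound, fix $\delta$ so small that $T-2\delta>T_*$ and the constant in (13) is positive. On $\mathcal H_{\Lambda'}$ put $G_t=G^{[\delta,t]}$ and $G=G_{T-\delta}$. Let $\mathcal A$ be the event that $G\ge c$ and no $d+1$ elements have a common point. Its probability tends to one.

On $[\delta,T-\delta]$ apply the optimal inputs of Problem 2 for this shorter horizon. Their initial state $z(\delta)$ is again spread. Write the residual as $y(T-\delta)=Bz$, where $B$ is linear and depends only on the layout. Comparison with zero inputs gives $\|B\|^2\le1+\varepsilon T$ and $J\le\varepsilon^{-2}(1+\varepsilon T)$. By Theorems 3 and 4,

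$$\limsup_{\Lambda\to\infty}\mathbb E\|Bz\|^2\le C\varepsilon .$$

Here and below, $C$ does not depend on small $\varepsilon$.

On $\mathcal A$, add the inputs of least effort that cancel $Bz$. Their effort is bounded, and they change $y(t)$ by $-G_tG^{-1}Bz$. We show that this change is small.

The independent summands of $G_t$ are uniformly bounded by Lemma 2, and $\mathbb EG_t\le C$. Hence

$$\mathbb E\operatorname{tr}G_t^2\le\operatorname{tr}(\mathbb EG_t)^2+C\operatorname{tr}\mathbb EG_t\le C\Lambda^d.$$

Let $\Pi$ be the spectral projection of $G_t$ for eigenvalues above $\lambda$. Since $G_t\le G$, we have $\|G_t^{1/2}G^{-1}B\|\le C$ on $\mathcal A$. Therefore (4) gives

$$\mathbb E_z\|\Pi G_tG^{-1}Bz\|^2\le C\Lambda^{-d}\operatorname{tr}(\Pi G_t)\le C\Lambda^{-d}\lambda^{-1}\operatorname{tr}G_t^2 .$$

The complementary part has norm at most $C\lambda\|Bz\|$. With $\lambda=\varepsilon^{-1/3}$ we obtain

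$$\limsup_{\Lambda\to\infty}\ \mathbb E\,\mathbf 1_{\mathcal A}\int_\delta^{T-\delta}\|G_tG^{-1}Bz\|^2dt\le C\varepsilon^{1/3}. \tag{22}$$

The combined inputs stop all modes in $\mathcal H_{\Lambda'}$ with effort at most some $M_0(\varepsilon,\delta)$. Lemma 4 turns them into inputs admissible in Problem 1, for each fixed $M\ge M_0$ and large $\Lambda$.

By (22) and Theorems 3 and 4, their energy integral is at most

$$\sum_j|z_j|^2\tau_j\Phi\big((T-2\delta)/\tau_j\big)+2\delta,$$

up to an error that tends to zero in probability as $\Lambda\to\infty$ and then $\varepsilon\to0$. Finally, $\tau\Phi((T-2\delta)/\tau)\to\tau\Phi(T/\tau)$ uniformly on $[0,T_*]$ as $\delta\to0$. ∎

### 4.4. Example of a Membrane

For $d=2$ we have $\kappa_2=1$, so the critical time is asymptotically $|\Omega|\Lambda/N$. About $|\Omega|\Lambda^2/4\pi$ modes are thus stopped in time $T$ by slightly more than $|\Omega|\Lambda/T$ elements.

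For the uniform state, the limiting value in Theorem 5 is

$$F(T)=2T_*\int_0^1s^2\,\Phi\Big(\frac T{T_*s}\Big)ds .$$

It decreases to $eT_*/6$ as $T\to\infty$, provided that (P) holds for all horizons. By Theorem 1, no actuators give a mean value below $T_*/3$. The ratio of these two numbers is $e/2\approx1.36$, and the same ratio holds in every dimension.

Near the critical horizon of a mode, (1) gives $\Phi(q)\sim1/(6(q-1))$. The cost then falls quickly: $\Phi=2$ at $q\approx1.11$, $\Phi=1$ at $q\approx1.31$, and the limit is $e/4\approx0.68$.

## 5. Conclusions and Outlook

The critical time and the least stored energy have been found for a multidimensional wave equation with many small random control elements, in the high-frequency limit and under condition (P). No other actuators improve the critical time with subexponential effort. Above it, the effort exceeds that of a continuum input by a factor of at most $(1-\sqrt{T_*/T})^{-2}+o(1)$. For spread initial states, the least energy integral is governed by the single function (1).

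Three questions remain open. The first is which constant between $1/2$ and $e/4$ is attained by the best layout. The second is whether the energy formula holds for every individual state, including those concentrated near the boundary. The third is whether the results extend to plates and to the equations of three-dimensional elasticity, where other spectral estimates would be needed.
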